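\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cO}{{\mathcal O}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title[Limits of third-order evolution equations]{Limits of fast convex optimization via third-order evolution equations: TOGES-V and the regularity of the objective}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $f$ be a convex function on a Hilbert space which attains its minimum. The third-order systems (TOGES) and (TOGES-V) of Attouch, Chbani and Riahi average a fast trajectory with the weight $t^{p-1}$, where $p=1$ and $p=4$ respectively. For a damping parameter $\alpha\geq3$, with or without Hessian driven damping, we show that the worst-case rate of the values on functions of H\"older regularity $k\geq1$ is exactly $t^{-\rho}$, where
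$$\rho=\min\Big\{3,\ 2p,\ \frac{3kp}{3+(k-1)p}\Big\},$$
up to logarithms in two borderline cases. For (TOGES), which only uses gradients, the exponents are $1$, $3/2$, $9/5$, $2$ when $k=1,2,3,4$. For $3/2<p<3$, in finite dimension, the rate $\cO(1/t^3)$ holds throughout a Denjoy--Carleman class if and only if the class is quasi-analytic. Planar examples show that the fast decay of the gradients due to Hessian damping does not pass from the extrapolated point to the trajectory. For the autonomous system attached to $\mu$-strongly convex functions, the best exponent in infinite dimension is $2k\sqrt\mu/(k+1)$ for $1\leq k\leq2$, and it jumps to $2\sqrt\mu$ for $k>2$.
\end{abstract}

\maketitle

In all that follows, $f$ is a convex $\cC^1$ function on a real Hilbert space $\cH$, it has a minimizer, and $F=f-\min_{\cH}f$. We fix $t_0>0$, $\alpha\geq3$ and $\beta\geq0$. We write $\cF^1(\cH)$ for the set of all such functions. For a real number $k=m+\nu>1$, with $m\geq1$ an integer and $0<\nu\leq1$, the class $\cF^k(\cH)$ consists of those $f\in\cF^1(\cH)$ of class $\cC^m$ whose derivative $D^mf$ is $\nu$-H\"older continuous on bounded sets. Thus $k=2$ corresponds to a Lipschitz gradient, and $k=3$ to a Lipschitz Hessian. The positive constants $c$, $C$ may change from line to line.

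\section{Introduction of the third-order dynamic (TOGES)$_p$}

Given $p>0$, we consider the evolution system
$$
{\rm(TOGES)}_p\qquad
\dddot u+\frac{\alpha+p+3}{t}\ddot u+\frac{(p+1)(\alpha+1)}{t^2}\dot u
+\beta\frac{d}{dt}\nabla f(v)+\nabla f(v)=0,\qquad v=u+\frac tp\dot u .
$$
It contains three systems of Attouch--Chbani--Riahi. For $p=1$ and $\beta=0$ it is the system (TOGES) of \cite{ACR1}, whose damping parameter is $1+2\alpha/3$ in our notation. For $p=4$ it is the system (TOGES-V) of \cite{ACR2} when $\beta=0$, and (TOGES-VH) when $\beta>0$.

The extrapolated point $v$ solves
\begin{equation}\label{eq:v}
\ddot v+\frac{\alpha+1}{t}\dot v+\frac tp\Big(\nabla f(v)+\beta\frac d{dt}\nabla f(v)\Big)=0,
\end{equation}
and $u$ is an average of $v$: for $t\geq T\geq t_0$,
\begin{equation}\label{eq:avg}
u(t)=\Big(\frac Tt\Big)^pu(T)+\frac p{t^p}\int_T^ts^{p-1}v(s)\,ds.
\end{equation}
With $y=v+\frac t\alpha\dot v+\frac{\beta t^2}{\alpha p}\nabla f(v)$, the system becomes
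\begin{equation}\label{eq:first}
t\dot u=p(v-u),\qquad t\dot v=\alpha(y-v)-\frac{\beta t^2}p\nabla f(v),\qquad
\dot y=-\frac{t(t-2\beta)}{\alpha p}\nabla f(v).
\end{equation}
By a \emph{trajectory} we mean the component $u$ of a $\cC^1$ solution of \eqref{eq:first} on $[t_0,+\infty[$. This makes sense for every $f\in\cF^1(\cH)$. The Cauchy data are $(u,\dot u,\ddot u)(t_0)$.

Here are the results closest to our subject.
\begin{itemize}
\item One has $F(v(t))=\cO(1/t^3)$. By Jensen's inequality, $F(u(t))=\cO(1/t)$ for (TOGES) \cite{ACR1}, and $F(u(t))=\cO(1/t^3)$ for (TOGES-V), with $o(1/t^3)$ if $\alpha>3$ \cite{ACR2}. This gain is the reason for choosing $p=4$.
\item Attouch--Bo\c t--Nguyen \cite{ABN} developed time scaling and averaging into a general method, again based on Jensen's inequality. Hai--Vuong \cite{HV} obtained the rate $\cO(1/t^3)$ for a further third-order system.
\item Siegel--Wojtowytsch \cite{SW} and Yang et al.\ \cite{Yang} showed that no explicit factor can be gained in the rate $o(1/t)$ of the gradient flow, or in the rate $o(1/n^2)$ of the Chambolle--Dossal algorithm, even on the real line.
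\end{itemize}

We determine how much is really lost in passing from $v$ to $u$. The answer depends on derivatives of $f$ which do not appear in the dynamic. For (TOGES), Theorem \ref{thm:main} gives the following optimal exponents.
$$
\begin{array}{c|c|c|c|c}
\text{regularity} & f\in\cC^1 & \nabla f\text{ Lipschitz} & \nabla^2f\text{ Lipschitz} & D^3f\text{ Lipschitz, or better}\\ \hline
\text{exponent} & 1 & 3/2 & 9/5 & 2
\end{array}
$$
Each lower bound is realized, along a sequence of times, by a single function of one variable. If $p<3$, the rate $\cO(1/t^3)$ fails even for $\cC^\infty$ functions. For analytic functions on $\R^d$ it holds as soon as $p>3/2$, and Theorem \ref{thm:qa} identifies quasi-analyticity as the exact frontier. The upper bounds rest on a replacement for Jensen's inequality in which small weights count quadratically.

We then examine the two other estimates of \cite{ACR2} for differentiable functions. Theorem \ref{thm:grad} shows that, on $\cF^2$ in dimension at least two, the best decay exponent of $\|\nabla f(u(t))\|$ for (TOGES-VH) is $3/2$, the same as without Hessian damping. Theorem \ref{thm:sc} improves the strongly convex estimate, and gives the best exponent in infinite dimension for each $k$.

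\section{Convergence results}

Set
$$
\sigma=\frac{3kp}{3+(k-1)p},\qquad \rho=\min\{3,2p,\sigma\},\qquad\text{and, for }k>2,\quad p_k=\frac{3(k-2)}{2(k-1)}.
$$
We have $\rho=3$ if $p\geq3$, $\rho=2p$ if $k>2$ and $p\leq p_k$, and $\rho=\sigma<2p$ in all other cases.

\begin{Theorem}\label{thm:main}
Let $\alpha\geq3$, $\beta\geq0$, $p>0$ and $k\geq1$.

\medskip
a) For every $f\in\cF^k(\cH)$ and every trajectory of ${\rm(TOGES)}_p$,
$$F(u(t))=\cO(t^{-\rho})\quad\mbox{as }t\to+\infty,$$
except that the bound is multiplied by $\ln t$ if $p=\alpha=3$, and by $\ln^2t$ if $k>2$ and $p=p_k$.

\medskip
b) Let $\psi$ be a positive function with $\liminf_{t\to+\infty}t^\rho\psi(t)=0$. There exist $f\in\cF^k(\R)$ and a trajectory such that
\begin{equation}\label{eq:slow}
\limsup_{t\to+\infty}\frac{F(u(t))}{\psi(t)}=+\infty.
\end{equation}
If $\rho<2p$, the Cauchy data can be prescribed arbitrarily. If $p\geq3$, one can take $f\in\cC^\infty$.
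\end{Theorem}

\subsection{Lyapunov analysis}
We use a variant of the energy of \cite[Section 3]{ACR2}. For $z\in\cH$, not necessarily a minimizer, and $t\geq\tau_0:=\max\{t_0,4\beta\}$, set
$$
E_z(t)=\frac{t^3}pF(v(t))+\frac{\alpha^2t}{2(t-2\beta)}\|y(t)-z\|^2 .
$$
By \eqref{eq:first},
$$
\dot E_z=\frac{t^2}p\Big(3F(v)-\alpha\langle\nabla f(v),v-z\rangle\Big)-\frac{\beta t^4}{p^2}\|\nabla f(v)\|^2-\frac{\alpha^2\beta}{(t-2\beta)^2}\|y-z\|^2 .
$$
Convexity then gives
\begin{equation}\label{eq:E}
\dot E_z(t)\leq\frac{t^2}p\Big(\alpha F(z)-(\alpha-3)F(v(t))\Big).
\end{equation}
From \eqref{eq:first} we also get
$$
\frac d{dt}\big(t^\alpha(v-z)\big)=\alpha t^{\alpha-1}(y-z)+b(t)\dot y,\qquad b(t)=\frac{\alpha\beta t^\alpha}{t-2\beta}.
$$
On $[\tau_0,+\infty[$ the function $b$ is nondecreasing and $2b(t)\leq\alpha t^\alpha$. Integrating the last term by parts, we obtain for $t\geq\tau\geq\tau_0$
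\begin{equation}\label{eq:vy}
\|v(t)-z\|\leq\Big(\frac\tau t\Big)^\alpha\|v(\tau)-z\|+(1+\alpha)\max_{[\tau,t]}\|y-z\|.
\end{equation}
Take $z\in\argmin f$. Then $E_z$ is nonincreasing, so $y$ is bounded. By \eqref{eq:vy} and \eqref{eq:avg}, $v$ and $u$ are bounded too. Moreover,
\begin{equation}\label{eq:Fv}
F(v(t))\leq\frac C{t^3},\qquad\mbox{and}\qquad\int_{t_0}^{+\infty}t^2F(v(t))\,dt<+\infty\ \mbox{ if }\alpha>3.
\end{equation}

\subsection{Beyond Jensen's inequality}

\begin{Lemma}\label{lem:jensen}
Let $f\in\cF^k(\cH)$, and let $B$ be a closed ball centered at the origin. The following inequalities hold with constants depending only on $f$, $k$ and $B$.
\begin{itemize}
\item[$(i)$] If $1<k\leq2$, then $F(x)\leq2F(a)+C\|x-a\|^k$ for $a,x\in B$.
\item[$(ii)$] Let $k>2$, and let $L$ be the H\"older constant of $D^mf$ on $5B$. For $a,x\in B$ and $0\leq\lambda\leq2$,
$$F\big(a+\lambda(x-a)\big)\leq C\Big(F(a)+\lambda^2F(x)+L\lambda^2\|x-a\|^k\Big).$$
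\item[$(iii)$] Let $k>2$ and $\gamma=\frac{k-2}{2(k-1)}$. For $a\in B$ and every positive Radon measure $\pi$ on $B$ of mass at most $1/2$,
$$F\Big(a+\int(x-a)\,d\pi(x)\Big)\leq CF(a)+C\Big(\int F^\gamma d\pi\Big)^2.$$
\end{itemize}
\end{Lemma}

\begin{proof}
$(i)$ Since $F\geq0$, we have $F(x)\leq F(x)+F(2a-x)$. Expand both terms at $a$; the linear parts cancel.

$(ii)$ Put $\phi(\lambda)=F(a+\lambda(x-a))$ and $\Lambda=L\|x-a\|^k$. Let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $m\geq2$. Then $|\phi-P|+|\phi''-P''|\leq C\Lambda$ on $[-2,2]$. By convexity, $0\leq\phi\leq F(a)+F(x)$ on $[0,1]$. All norms on the polynomials of degree at most $m$ are equivalent, so
$$
\max_{[-2,2]}\phi''\leq C\max_{[0,1]}|P|+C\Lambda\leq C\big(F(a)+F(x)+\Lambda\big).
$$
The claim follows from $\phi(\lambda)\leq\phi(\lambda)+\phi(-\lambda)\leq2\phi(0)+\lambda^2\max_{[-2,2]}\phi''$.

$(iii)$ We first show that
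\begin{equation}\label{eq:two}
F\big(a+\lambda(x-a)\big)\leq C\big(F(a)+\lambda^2F(x)^{2\gamma}\big)\qquad(a,x\in B,\ 0\leq\lambda\leq1).
\end{equation}
If $F(x)=0$, this follows from convexity. Otherwise write $F(x)=N\eta^{k-1}$, where $N=1+\sup_BF<+\infty$ and $0<\eta\leq1$. Note that $\eta^{k-2}=(F(x)/N)^{2\gamma}$. If $\lambda\geq\eta$, convexity bounds the left side by
$$F(a)+\lambda N\eta^{k-1}\leq F(a)+N\lambda^2\eta^{k-2}.$$
If $\lambda<\eta$, apply $(ii)$ to the point $x'=a+\eta(x-a)$ with the ratio $\lambda/\eta$. Since $F(x')\leq F(a)+N\eta^k$ and $\|x'-a\|\leq C\eta$, we get the bound $C(F(a)+\lambda^2\eta^{k-2})$. This proves \eqref{eq:two}.

We now move each point towards $a$ and increase its weight, keeping the barycenter fixed. Take any $A>\int F^\gamma d\pi$ and set
$$
\lambda(x)=\frac{2A}{2A+F(x)^\gamma}\in\,]0,1],\qquad d\tilde\pi=\frac{d\pi}{\lambda}.
$$
The mass of $\tilde\pi$ is at most $\frac12+\frac12$, and
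$$
a+\int(x-a)\,d\pi=\big(1-\tilde\pi(B)\big)a+\int\big(a+\lambda(x)(x-a)\big)\,d\tilde\pi .
$$
Since $\lambda F^\gamma\leq2A$, Jensen's inequality and \eqref{eq:two} bound the value of $F$ at this point by $C(F(a)+A^2)$. Let $A$ decrease to $\int F^\gamma d\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} a)]
By \eqref{eq:avg} and Jensen's inequality,
$$
F(u(t))\leq t^{-p}\Big(t_0^pF(u(t_0))+p\int_{t_0}^ts^{p-1}F(v(s))\,ds\Big).
$$
Together with \eqref{eq:Fv}, this settles the cases $p\geq3$ and $k=1$.

Suppose $p<3$ and $k>1$, and let $B$ contain the ranges of $u$ and $v$. We split the average at the time
$$
T=t^{\frac{(k-1)p}{3+(k-1)p}}.\qquad\mbox{With }\theta=(T/t)^p,\quad T^{-3}=\theta^{k-1}\ \mbox{ and }\ \theta^k=t^{-\sigma}.
$$
For large $t$ we have $T\geq t_0$ and $\theta\leq1/2$. By \eqref{eq:avg}, $u(t)=\theta u(T)+(1-\theta)a$, where $a$ is the mean of $v$ over $[T,t]$ for the weight $s^{p-1}$. By Jensen's inequality and \eqref{eq:Fv},
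$$
F(a)\leq Ct^{-p}\int_T^ts^{p-4}ds\leq C\theta T^{-3}=Ct^{-\sigma}.
$$
If $k\leq2$, then $\|u(t)-a\|\leq C\theta$, and Lemma \ref{lem:jensen} $(i)$ concludes.

If $k>2$, let $\pi$ be the sum of $(t_0/t)^p\delta_{u(t_0)}$ and of the image under $v$ of the measure $pt^{-p}s^{p-1}ds$ on $[t_0,T]$. Its mass is $\theta$, and $u(t)=a+\int(x-a)\,d\pi$. Since $3\gamma=p_k$,
$$
\int F^\gamma d\pi\leq Ct^{-p}\Big(1+\int_{t_0}^Ts^{p-1-p_k}ds\Big)\leq C\times
\begin{cases}
t^{-p}&\mbox{if }p<p_k,\\
t^{-p}\ln t&\mbox{if }p=p_k,\\
\theta T^{-3\gamma}=t^{-\sigma/2}&\mbox{if }p>p_k.
\end{cases}
$$
Lemma \ref{lem:jensen} $(iii)$ gives the result.
\end{proof}

\subsection{Construction of slow trajectories}
Here $\cH=\R$, and the Cauchy data are fixed. As in \cite{SW,Yang}, we place slow episodes at widely separated times. In each episode a gentle slope lets $v$ stay away from the minimizers until a time $T$. A steeper slope on the other side then prevents this delay from being cancelled in the average.

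Call $f:\R\to\R$ \emph{flat-bottomed} if it is convex and $\cC^\infty$, $f'$ and $f''$ are bounded, $\min f=0$, and $\argmin f$ is a compact interval with nonempty interior. Such a function has a unique trajectory. Gronwall's lemma gives the following stability property.

\medskip
\noindent(S) \emph{On each compact time interval, any solution of \eqref{eq:first} for a $\cC^1$ function $g$, with the same Cauchy data, lies within $C\|g'-f'\|_\infty$ of the solution for $f$. The constant does not depend on $g$.}
\medskip

A \emph{ramp of width} $w>0$ is a convolution $\chi=(\cdot-2w)_+*\varphi$, where $\varphi$ is an even $\cC^\infty$ probability density supported in $[-w,w]$. It is convex, and
$$
(x-2w)_+\leq\chi(x)\leq(x-w)_+,\qquad0\leq\chi'\leq1,\qquad\chi''=\varphi(\cdot-2w).
$$
For example, $\chi(x)+\chi(-x)$ is flat-bottomed.

\begin{Lemma}\label{lem:episode}
Let $f$ be flat-bottomed. After a translation and possibly a reflection of $\R$, there are positive constants $z,\eta,K,w_0,T_0$ with the following property. Let $T\geq T_0$, let $\chi$ be a ramp of width $w\leq w_0$, and set
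$$
h(x)=T^{-3}\big(\eta\chi(x)+K\chi(-x)\big),\qquad
t^*=\begin{cases}T\big(\frac z{20w}\big)^{1/p}&\mbox{if }p<3,\\ T&\mbox{if }p\geq3.\end{cases}
$$
Then $g=f+h$ is flat-bottomed, and its trajectory satisfies $g(u(t^*))\geq\eta wT^{-3}$.
\end{Lemma}

\begin{proof}
(a) \emph{The trajectory of $f$ converges, and its energy tends to zero.}
Let $I=\argmin f$. Following Jang--Ryu \cite{JR}, we subtract two energies. For distinct $z_1,z_2\in I$, the difference
$$E_{z_1}-E_{z_2}=\frac{\alpha^2t}{2(t-2\beta)}(z_2-z_1)(2y-z_1-z_2)$$
has a limit. Hence $y(t)$ tends to some $z$. By \eqref{eq:vy} and \eqref{eq:avg}, so do $v(t)$ and $u(t)$, and $z\in I$ by \eqref{eq:Fv}. Thus $E_z$ converges, and $t^3f(v(t))$ has a limit $l\geq0$.

Suppose $l>0$. For large $t$ the point $v(t)$ stays on one side of $I$, and $|f'(v)|\geq f(v)/|v-z|\geq l\,t^{-3}$. By \eqref{eq:first}, $\dot y$ then has a constant sign and $|\dot y|\geq c/t$. This contradicts the convergence of $y$. Therefore $E_z(t)\to0$.

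\smallskip
(b) \emph{Choice of the constants.}
Choose the origin in the interior of $I$, and the orientation, so that $z>0$. Take $w_0\leq\min\{1,z/20\}$ with $[-w_0,w_0]\subset I$. Then $g$ vanishes on $[-w,w]$ and is flat-bottomed. Set
$$
\delta=\frac{z^2}{144},\qquad\eta=\frac{3p\delta}{\alpha z},\qquad K=\frac{12p^2\alpha^2z}{3-p}\ \mbox{ if }p<3,\qquad K=1\ \mbox{ if }p\geq3.
$$
By (a), there is $\tau\geq\tau_0$ such that
\begin{equation}\label{eq:tau}
E_z(\tau)<\delta,\qquad|v(\tau)-z|<z/4,\qquad|u(\tau)-z|<z/4.
\end{equation}
We have $h(0)=0$ and $\|h'\|_\infty\leq(\eta+K)T^{-3}$. By (S), there is $T_0\geq\tau$, independent of the ramp, such that \eqref{eq:tau} also holds for $g$ when $T\geq T_0$. From now on $u,v,y$ and the energies refer to $g$.

\smallskip
(c) \emph{Before time $T$.}
Since $g(z)\leq\eta zT^{-3}$, inequality \eqref{eq:E} gives $E_z\leq\delta+\frac{\alpha\eta z}{3p}=2\delta$ on $[\tau,T]$. On this interval, therefore,
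$$(1+\alpha)|y-z|\leq\frac{2(1+\alpha)}\alpha\sqrt\delta\leq\frac z4 .$$
By \eqref{eq:vy}, $v\geq z/2$ on $[\tau,T]$. By \eqref{eq:avg}, $u(T)\geq z/2\geq3w$.

\smallskip
(d) \emph{After time $T$, when $p<3$.}
The origin minimizes $g$, and $E_0(\tau)\leq2E_z(\tau)+2\alpha^2z^2\leq3\alpha^2z^2$. For $t\geq T$ it follows that
$$
KT^{-3}(-v(t)-2w)\leq g(v(t))\leq\frac{3p\alpha^2z^2}{t^3},
\quad\mbox{that is,}\quad v(t)\geq-2w-\frac{(3-p)z}{4p}\Big(\frac Tt\Big)^3.
$$
Insert this in \eqref{eq:avg}, and use $pt^{-p}\int_T^ts^{p-1}(T/s)^3ds\leq\frac p{3-p}(T/t)^p$. We obtain
$$u(t)\geq\frac z4\Big(\frac Tt\Big)^p-2w.$$

So $u(t^*)\geq3w$ for every $p$, and $g(u(t^*))\geq\eta T^{-3}\chi(3w)\geq\eta wT^{-3}$.
\end{proof}

\begin{Lemma}\label{lem:iterate}
Let $\psi$ be a positive function, and let $N_n$, $n\geq1$, be seminorms, possibly taking the value $+\infty$. Suppose that for each flat-bottomed function, each $n$ and each $\epsilon>0$, the choices in Lemma \ref{lem:episode} can be made so that
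\begin{equation}\label{eq:goal}
t^*\geq n,\qquad\eta wT^{-3}>n\psi(t^*),\qquad\|h'\|_\infty+N_n(h)\leq\epsilon.
\end{equation}
Then, for any flat-bottomed $f_0$, there is $f=f_0+\sum_{n\geq1}h_n\in\cF^1(\R)$, with $\|h_n'\|_\infty+N_n(h_n)\leq2^{-n}$, which has a trajectory with the given Cauchy data satisfying \eqref{eq:slow}.
\end{Lemma}

\begin{proof}
We construct $f_n=f_{n-1}+h_n$, times $t_n$ and numbers $\delta_n>0$ by induction. Apply the hypothesis to $f_{n-1}$ with $\epsilon=2^{-n}\min\{1,\delta_1,\dots,\delta_{n-1}\}$. This gives $h_n$ and $t_n=t^*$. By (S), there is $\delta_n>0$ such that $f_n(u(t_n))>n\psi(t_n)$ whenever $u$ is a trajectory of a function $g$ with $\|g'-f_n'\|_\infty\leq\delta_n$.

The nested compact intervals $\argmin f_n$ have a common point, at which $f_0$ and all the $h_n$ vanish. Hence the series defines a convex $\cC^1$ function $f$ with $\min f=0$, $f\geq f_n$ and $\|f'-f_n'\|_\infty\leq\delta_n$. As $f'$ is continuous and bounded, Peano's theorem provides a global trajectory. It satisfies $f(u(t_n))>n\psi(t_n)$ for all $n$.
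\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} b)]
If $\rho=2p$, take $f(x)=x^2/2$, $v=y=0$ and $u(t)=t^{-p}$.

Otherwise we apply Lemma \ref{lem:iterate} with $f_0(x)=\chi(x)+\chi(-x)$ for some ramp $\chi$. We use the ramps obtained by dilating one fixed density, so that $\|\chi^{(j)}\|_\infty\leq C_jw^{1-j}$ for $j\geq1$.

If $p\geq3$, take $N_n(h)=\max_{1\leq j\leq n}\|h^{(j)}\|_\infty$. Fix $w=w_0$, and let $T\to+\infty$ along a sequence for which $T^3\psi(T)\to0$. Then \eqref{eq:goal} eventually holds, and the resulting function is $\cC^\infty$.

There remains the case $p<3$, $\rho=\sigma$. For $k=1$ take $N_n=0$. For $k>1$ let $N_n(h)$ be the sum of $\max_{1\leq j\leq m}\|h^{(j)}\|_\infty$ and of the $\nu$-H\"older constant of $h^{(m)}$. The latter is at most $(2\|h^{(m)}\|_\infty)^{1-\nu}\|h^{(m+1)}\|_\infty^\nu$. In both cases
$$\|h'\|_\infty+N_n(h)\leq CT^{-3}w^{1-k}.$$
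Impose $T^{-3}=\epsilon'w^{k-1}$, with $\epsilon'=\min\{\epsilon/C,T_0^{-3}\}$. Then $t^*$ is a constant multiple of $w^{-(k-1)/3-1/p}=w^{-k/\sigma}$, and
$$\eta wT^{-3}=\eta\epsilon'w^k=c\,(t^*)^{-\sigma},$$
where $c$ does not depend on $w$. As $w$ decreases to $0$, $t^*$ takes all large values. Since $\liminf t^\sigma\psi(t)=0$, some $w$ satisfies \eqref{eq:goal}. The resulting function belongs to $\cF^k(\R)$.
\end{proof}

\begin{remark}
For (TOGES-V) with $\alpha>3$, part b) shows that the estimate $o(1/t^3)$ of \cite[Theorem 2.1]{ACR2} cannot be replaced by $\cO(\omega(t)/t^3)$ for any fixed $\omega(t)\to0$. This is so even for $\cC^\infty$ functions of one variable and trajectories starting at rest.
\end{remark}

\section{The quasi-analytic case}

For $3/2<p<3$, the exponent $\rho$ increases to $3$ as $k\to+\infty$, without reaching it. We now determine the regularity for which the rate $\cO(1/t^3)$ itself holds.

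Let $M=(M_j)_{j\geq0}$ be positive numbers with $M_j^2\leq M_{j-1}M_{j+1}$. The Denjoy--Carleman class $\cC^M(\R^d)$ consists of the $\cC^\infty$ functions which satisfy, on each ball, $\|D^jf\|\leq C^{j+1}M_j$ for all $j$ and some $C$. The class is called \emph{quasi-analytic} when
$$\sum_{j\geq1}M_{j-1}/M_j=+\infty.$$
In that case the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Hor} states that a function of $\cC^M(\R)$ which vanishes at a point with all its derivatives is identically zero. The analytic functions, $M_j=j!$, form a quasi-analytic class. The Gevrey classes, $M_j=(j!)^s$ with $s>1$, do not.

\begin{Theorem}\label{thm:qa}
Let $\alpha\geq3$ and $\beta\geq0$.

\medskip
a) Let $f$ be convex with a minimizer. Suppose that $f$ belongs to a quasi-analytic class $\cC^M(\R^d)$, or that $f$ is a continuous polynomial on $\cH$. If $p\neq3/2$, every trajectory of ${\rm(TOGES)}_p$ satisfies
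$$F(u(t))=\cO\big(t^{-\min\{3,2p\}}\big).$$

b) Suppose that $\cC^M$ is not quasi-analytic and that $p<3$. For any Cauchy data, there exist a convex $f\in\cC^M(\R)$ with a minimizer, and a trajectory, such that
$$\limsup_{t\to+\infty}t^3F(u(t))=+\infty.$$

In particular, for $3/2<p<3$ and $d\geq1$, the rate $\cO(1/t^3)$ holds for all trajectories of all functions in $\cC^M(\R^d)\cap\cF^1(\R^d)$ if and only if the class is quasi-analytic.
\end{Theorem}

\begin{proof}
a) Put a minimizer at the origin, and let the ball $B$ contain the ranges of $u$ and $v$. We claim that
\begin{equation}\label{eq:hom}
F(\lambda x)\leq C\lambda^2F(x)\qquad(x\in B,\ 0\leq\lambda\leq2).
\end{equation}
For a polynomial this is Lemma \ref{lem:jensen} $(ii)$, with $a=0$ and $k$ so large that $L=0$.

In the quasi-analytic case, if $F$ vanishes on a segment, it vanishes on the whole line through it. So $S=\argmin f$ is a linear subspace. For $e\in S$ and $0<r<1$, convexity gives $F(x+e)\leq(1-r)F(x/(1-r))$. Letting $r\to0$, and then changing $e$ into $-e$, we see that $F$ is invariant under translations by $S$. To prove \eqref{eq:hom} we may thus restrict $F$ to $S^\perp$ and assume $S=\{0\}$.

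For each unit vector $e$, some Taylor coefficient of $r\mapsto F(re)$ at $0$ is nonzero. By compactness of the sphere, there are $m\geq2$ and $c>0$ such that, for all $e$, the Taylor polynomial $P_e$ of degree $m$ has a coefficient of modulus at least $c$. The function $F$ is nondecreasing along rays. By equivalence of norms on polynomials, for $0<r\leq1$,
$$
F(re)\geq\max_{[0,r]}|P_e|-Cr^{m+1}\geq c\,r^m-Cr^{m+1}.
$$
It follows that $\|x\|^{m+1}\leq CF(x)$ near the origin, and hence on $B$. Lemma \ref{lem:jensen} $(ii)$, with $k=m+1$ and $a=0$, gives \eqref{eq:hom}.

By \eqref{eq:avg} with $T=t_0$, we have $u(t)=\int x\,d\pi$ for a probability measure $\pi$ on $B$. Take $A>\int\sqrt F\,d\pi$ and $\lambda=2A/(A+\sqrt F)\in\,]0,2]$. The measure $d\pi/\lambda$ has mass at most $1$, and $F(0)=0$. By Jensen's inequality and \eqref{eq:hom},
$$
F(u(t))\leq\int F\big(\lambda(x)x\big)\frac{d\pi(x)}{\lambda(x)}\leq CA^2 .
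$$
Let $A$ decrease to $\int\sqrt F\,d\pi$, and use \eqref{eq:Fv}. We get
$$\sqrt{F(u(t))}\leq Ct^{-p}\Big(1+\int_{t_0}^ts^{p-5/2}ds\Big),$$
which proves a).

\smallskip
b) We use the following classical construction \cite[Theorem 1.3.5]{Hor}. Let $a_0\geq a_1\geq\dots>0$ with $\sum a_i\leq2w$. The infinite convolution of the uniform densities on the intervals $[-a_i/2,a_i/2]$ is an even $\cC^\infty$ density $\varphi$, supported in $[-w,w]$, with $\|\varphi^{(j)}\|_\infty\leq2^j/(a_0\cdots a_j)$.

Take $a_i=\min\{\delta,2M_{i+1}/M_{i+2}\}$. Since $\sum M_{j-1}/M_j<+\infty$, we have $\sum a_i\leq2w$ for small $\delta$, and $a_i=2M_{i+1}/M_{i+2}$ for all large $i$. Thus $\|\varphi^{(j)}\|_\infty\leq C(w)M_{j+2}$. So there are ramps of every width on which the seminorm
$$N(h)=\sup_{j\geq1}\|h^{(j)}\|_\infty/M_j$$
is finite.

Apply Lemma \ref{lem:iterate} with $\psi(t)=t^{-3}$, $N_n=N$, and $f_0$ built from such a ramp. In Lemma \ref{lem:episode},
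$$(t^*)^3\,\eta wT^{-3}=\eta\,(z/20)^{3/p}\,w^{1-3/p}.$$
This does not depend on $T$, and exceeds $n$ for small $w$ because $p<3$. Fix such a $w$, then a ramp with $N(\chi)<+\infty$. For large $T$, \eqref{eq:goal} holds. The resulting function has $N(f)<+\infty$, so it belongs to $\cC^M(\R)$.

For the last assertion in dimension $d$, regard this $f$ as a function of the first coordinate.
\end{proof}

\section{The gradients and the Hessian driven damping}

For $\beta>0$, the formula for $\dot E_z$ gives $\int_{t_0}^{+\infty}t^4\|\nabla f(v(t))\|^2dt<+\infty$. This is the main gain obtained from the Hessian damping in \cite{ACR2}. At the point $u$, for $f\in\cF^2(\cH)$ and $p>3$, the usual inequality $\|\nabla f\|^2\leq CF$ on bounded sets only gives
\begin{equation}\label{eq:trivial}
\|\nabla f(u(t))\|=\cO(t^{-3/2}),
\end{equation}
and this also holds for $\beta=0$. We show that the exponent in \eqref{eq:trivial} is optimal for every $\beta$. As in the scalar examples of \cite{SW,Yang}, we prescribe the trajectory and recover the function. Here $v$ follows the bottom of a curved valley, and its average leaves the bottom.

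\begin{Theorem}\label{thm:grad}
Let $\alpha\geq3$, $\beta\geq0$, $p\geq3$, $\epsilon>0$, and let $\theta\geq0$ with $\theta\neq1/p$. There exist a convex $\cC^\infty$ function on $\R^2$ with Lipschitz gradient, analytic near its unique minimizer, and a trajectory of ${\rm(TOGES)}_p$, such that
\begin{itemize}
\item[$(i)$] $\|\nabla f(u(t)+\frac tp\dot u(t))\|=\cO(t^{-3})$;
\item[$(ii)$] $\|\nabla f(u(t)+\theta t\dot u(t))\|\geq t^{-3/2-\epsilon}$ for all large $t$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) \emph{The trajectory.} Take an integer $n\geq4$, and set $q=3n+3$, $\gamma_1=\frac1{2n}$ and $\gamma_2=q\gamma_1=\frac32+\frac3{2n}<2$. For $i=1,2$, define
$$
G_i=p\gamma_i(\alpha-\gamma_i)t^{-3-\gamma_i},\qquad
b_i=\frac{\beta\gamma_i(\alpha-\gamma_i)(3+\gamma_i)}{(\gamma_i+1)(\alpha-\gamma_i-1)},
$$
$$
v_i=t^{-\gamma_i}-b_it^{-\gamma_i-1},\qquad
u_i=\frac p{p-\gamma_i}t^{-\gamma_i}-\frac{pb_i}{p-\gamma_i-1}t^{-\gamma_i-1}.
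$$
Substitution gives $v=u+\frac tp\dot u$ and $\ddot v+\frac{\alpha+1}t\dot v+\frac tp(G+\beta\dot G)=0$. In view of \eqref{eq:v}, we need $\nabla f(v(t))=G(t)$ for large $t$.

\smallskip
(b) \emph{The function.} With $s=t^{-1/(2n)}$, the $v_i$ and $G_i$ are polynomials in $s$. The map $x=s-b_1s^{2n+1}$ has an analytic inverse near $0$. So $v_2=\phi(v_1)$ and $G_i=g_i(v_1)$, with functions analytic near $0$ such that
$$
\phi(x)\sim x^q,\qquad g_1(x)\sim c_1x^{6n+1},\qquad g_2(x)\sim c_2x^{6n+q},\qquad c_1,c_2>0.
$$
For $(x,x')$ near the origin, put $r=x'-\phi(x)$ and
$$
f(x,x')=A(x)+g_2(x)r+\tfrac12(1+x^2)r^2,\qquad A(x)=\int_0^x(g_1+g_2\phi').
$$
On the curve $r=0$ we have $\nabla f=(g_1,g_2)$, as required. This gives $(i)$.

The Hessian form of $f$ in the direction $(\xi,\phi'(x)\xi+\zeta)$ equals
$$
\Big(A''+r^2+g_2''r-\big(g_2+(1+x^2)r\big)\phi''\Big)\xi^2+2(g_2'+2xr)\xi\zeta+(1+x^2)\zeta^2.
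$$
Set $\Delta=x^{6n}+r^2$. Near the origin $A''+r^2\geq c\Delta$. Since $\phi''=\cO(|x|^{3n+1})$, we have $|r\phi''|\leq C|x|\Delta$. The terms $g_2''r$, $g_2\phi''$ and $(g_2'+2xr)^2$ are $o(\Delta)$ as well. Hence the Hessian is positive definite at the points $X=(x,x')$ with $0<\|X\|<3\delta$, for some $\delta>0$.

To extend $f$, take a smooth cut-off $\kappa$, equal to $1$ for $\|X\|\leq2\delta$ and supported in $\|X\|<3\delta$, and a ramp $\chi$ of width $\delta^2$. The function $\chi(\|X\|^2)$ is convex, vanishes for $\|X\|\leq\delta$, and has Hessian $2I$ for $\|X\|\geq2\delta$. For large $\Lambda$, the function $\kappa f+\Lambda\chi(\|X\|^2)$ is therefore convex on $\R^2$. It has a bounded Hessian and equals $f$ near $0$, which is its unique minimizer. The solution defined for large $t$ extends back to $t_0$ by the Cauchy--Lipschitz theorem applied to \eqref{eq:first}.

\smallskip
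(c) \emph{The gradient off the curve.} We have $u_i+\theta t\dot u_i=(\lambda_i+o(1))t^{-\gamma_i}$, with $\lambda_i=\frac{1-\theta\gamma_i}{1-\gamma_i/p}$. Since $\partial_{x'}f=g_2+(1+x^2)r$,
$$
\partial_{x'}f(u+\theta t\dot u)=\big(\lambda_2-\lambda_1^q+o(1)\big)t^{-\gamma_2}.
$$
Put $a=3\theta/2$ and $b=3/(2p)$. As $n\to+\infty$, $\lambda_2-\lambda_1^q$ tends to $\frac{1-a}{1-b}-e^{b-a}$. This limit is nonzero, because $a\neq b$ and $x\mapsto(1-x)e^x$ is strictly decreasing on $[0,+\infty[$. Taking $n$ large, with $3/(2n)<\epsilon$, gives $(ii)$.
\end{proof}

\begin{remark}
Take $p=4$ and $\beta>0$. Among all $\theta\geq0$, only $\theta=1/4$ guarantees $\int^{+\infty} t^4\|\nabla f(u+\theta t\dot u)\|^2dt<+\infty$. In the July 2020 version of \cite{ACR2}, Theorem 3.1 $(ii)$ is displayed with $\theta=1$, while its proof treats $\theta=1/4$. The example shows that the statement must be read with $\theta=1/4$.
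\end{remark}

\section{The strongly convex case}

For a $\mu$-strongly convex function, \cite{ACR2} introduces the autonomous system
\begin{equation}\label{eq:sc}
\dddot u+3\sqrt\mu\,\ddot u+2\mu\dot u+\sqrt\mu\,\nabla f\Big(u+\frac1{\sqrt\mu}\dot u\Big)=0,
\end{equation}
and proves $F(u(t))=\cO(te^{-\sqrt\mu t})$. The extrapolated point solves the heavy ball equation with friction $2\sqrt\mu$.

For that equation the exponent $\frac43\sqrt\mu$ is known, see Aujol--Dossal--Rondepierre \cite{ADR}. Pokutta--Stellato \cite{PS} proved that the corresponding constant $4/3$ is sharp for Nesterov's algorithm at large condition numbers, by interpolating superpositions of spirals. For $k>2$ the argument below is a classical linearization. The main point of the next theorem is the range $1<k<2$, where the averaging produces a different exponent.

\begin{Theorem}\label{thm:sc}
Let $\mu>0$.

\medskip
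a) Let $f\in\cF^k(\cH)$ be $\mu$-strongly convex, and let $u$ solve \eqref{eq:sc} on $[t_0,+\infty[$.
\begin{itemize}
\item[$(i)$] If $1\leq k\leq2$, then $F(u(t))=\cO\big(e^{-\frac{2k}{k+1}\sqrt\mu\,t}\big)$.
\item[$(ii)$] If $k>2$, then $F(u(t))=\cO\big(t^4e^{-2\sqrt\mu\,t}\big)$. This order is attained for $f(x)=\mu x^2/2$.
\end{itemize}

b) Let $1\leq k\leq2$ and $\epsilon>0$. There exist a $\mu$-strongly convex $f\in\cF^k(L^2(\R))$ and a solution of \eqref{eq:sc} such that, for all large $t$,
$$F(u(t))\geq e^{-(\frac{2k}{k+1}+\epsilon)\sqrt\mu\,t}.$$
\end{Theorem}

After rescaling time and $f$, we may take $\mu=1$. We put the minimizer at the origin. Then $v=u+\dot u$ satisfies
\begin{equation}\label{eq:hb}
\ddot v+2\dot v+\nabla f(v)=0,\qquad u(t)=e^{T-t}u(T)+\int_T^te^{s-t}v(s)\,ds.
\end{equation}

\subsection{Lyapunov analysis}
\begin{proof}[Proof of Theorem \ref{thm:sc} a)]
Consider the following energy, of the type used in \cite{ADR}:
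$$\mathcal E=F(v)+\tfrac12\big\|\dot v+\tfrac43v\big\|^2-\tfrac49\|v\|^2.$$
Since $F(v)\geq\frac12\|v\|^2$, we have $\mathcal E\geq F(v)/9$. By \eqref{eq:hb} and strong convexity,
$$
\dot{\mathcal E}+\tfrac43\mathcal E=\tfrac43\Big(F(v)-\langle\nabla f(v),v\rangle+\tfrac49\|v\|^2\Big)\leq0.
$$
Thus $F(v(t))\leq Ce^{-4t/3}$. Both $\|v(t)\|$ and, by \eqref{eq:hb}, $\|u(t)\|$ are $\cO(e^{-2t/3})$.

$(i)$ For $k=1$, Jensen's inequality in \eqref{eq:hb}, with $T=t_0$, gives $F(u(t))\leq Ce^{-t}$. For $1<k\leq2$, take $T=\frac{3(k-1)}{k+1}t\leq t$ and $a=\int_T^te^{s-t}v(s)\,ds$. As $F(0)=0$, Jensen's inequality gives $F(a)\leq Ce^{-t-T/3}$. Also $\|u(t)-a\|\leq Ce^{-t+T/3}$. Lemma \ref{lem:jensen} $(i)$ concludes, since
$$t+\frac T3=k\Big(t-\frac T3\Big)=\frac{2k}{k+1}t.$$

$(ii)$ Set $Q=\nabla^2f(0)-I$, which is positive semidefinite, and $V=e^tv$. By the H\"older continuity of the Hessian and the decay of $v$, there is $\delta>0$ with $\|\ddot V+QV\|\leq Ce^{-\delta t}\|V\|$. The function $N=(1+\|\dot V\|^2+\langle QV,V\rangle)^{1/2}$ satisfies
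$$
\dot N(t)\leq Ce^{-\delta t}\|V(t)\|\leq C(1+t)e^{-\delta t}\max_{[t_0,t]}N.
$$
By Gronwall's lemma $N$ is bounded, so $\|V(t)\|=\cO(t)$. Since $\frac d{dt}(e^tu)=V$, we get $F(u)\leq C\|u\|^2=\cO(t^4e^{-2t})$. For $f(x)=x^2/2$, the function $u(t)=t^2e^{-t}$ is a solution.
\end{proof}

\subsection{A slow trajectory}
We let $v$ move along a contracting helix which keeps turning into new directions. The average $u$ retains a component in the directions that $v$ has left. We make $f$ large there without changing it along $v$. The construction adapts smooth convex interpolation \cite{THG} to H\"older gradients and to additional affine minorants.

\begin{proof}[Proof of Theorem \ref{thm:sc} b)]
The case $k=1$ follows by taking $k$ close to $1$. So let $1<k\leq2$ and $q=k/(k-1)\geq2$.

\smallskip
(a) \emph{The helix.} Fix $a\in\,]2/3,1[$ and put $b=1-a$. Since $b/a<1/2$, we can choose $\omega$ so large that
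$$A:=\omega^2-b^2>0,\qquad\vartheta:=\frac12+\frac{b\omega^2}{aA}<1.$$
Let $X(t)\in L^2(\R)$ be the Gaussian $e^{-\omega^2(\cdot-t)^2}$, normalized to have norm one. Then $\langle X(s),X(t)\rangle=\Gamma(t-s)$, where $\Gamma(\tau)=e^{-\omega^2\tau^2/2}$. For $t\geq0$ set
$$v(t)=e^{-at}X(t),\qquad G(t)=-(\ddot v+2\dot v+v)=-e^{-at}(\ddot X+2b\dot X+b^2X).$$
Note that $\|G(t)\|+\|\dot G(t)\|\leq Ce^{-at}$. With $\tau=t-s$,
\begin{align*}
\langle G(s),v(t)\rangle&=e^{-a(s+t)}\Gamma(\tau)\big(A-2b\omega^2\tau-\omega^4\tau^2\big)\\
&\leq A\Gamma(\tau)\,e^{-2a((1-\vartheta)s+\vartheta t)}
\leq A\Gamma(\tau)\big((1-\vartheta)e^{-2as}+\vartheta e^{-2at}\big).
\end{align*}
Here we used $1-x\leq e^{-x}$ and the convexity of the exponential. Define
$$\ell_s(x)=\langle G(s),x\rangle-A(1-\vartheta)e^{-2as},\qquad H(t)=A\vartheta e^{-2at}.$$
Then $\ell_t(v(t))=H(t)$, and for $s,t\geq0$
\begin{equation}\label{eq:gap}
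H(t)-\ell_s(v(t))\geq c\big(1-\Gamma(\tau)\big)e^{-2a\min\{s,t\}}\geq c\,\|G(t)-G(s)\|^2.
\end{equation}
The last step uses $1-\Gamma(\tau)\geq c\min\{1,\tau^2\}$ and the bounds on $G$ and $\dot G$.

\smallskip
(b) \emph{Additional minorants.} For $s\geq0$ set
$$\tilde\ell_s(x)=\delta\langle v(s),x\rangle-e^{-qas}.$$
We have $\langle v(s),v(t)\rangle=e^{-2at}e^{a\tau}\Gamma(\tau)\leq Ce^{-2at}$. So, for small $\delta>0$,
\begin{equation}\label{eq:gap2}
H(t)-\tilde\ell_s(v(t))\geq\tfrac12H(t)+e^{-qas}\qquad(s,t\geq0).
\end{equation}
Let $\mathcal L$ consist of the zero function, all the $\ell_s$ and all the $\tilde\ell_s$. Their slopes $\nabla\ell$ form a bounded set. Put $\Theta(\xi)=\frac\lambda q\|\xi\|^q$ and
$$D(\xi,\xi')=\Theta(\xi)-\Theta(\xi')-\langle\nabla\Theta(\xi'),\xi-\xi'\rangle.$$
As $q\geq2$, on bounded sets $D(\xi,\xi')$ is at most $C\lambda\|\xi-\xi'\|^2$, and also at most $C\lambda(\|\xi\|^q+\|\xi'\|^q)$. Use the first bound and \eqref{eq:gap} for $\ell_s$. Use the second bound for the zero function and, with \eqref{eq:gap2}, for $\tilde\ell_s$. For small $\lambda>0$ we obtain the first of the inequalities
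\begin{equation}\label{eq:interp}
\ell(v(t))+D(\nabla\ell,G(t))\leq H(t),\qquad\ell(0)+\Theta(\nabla\ell)\leq0\qquad(\ell\in\mathcal L,\ t\geq0).
\end{equation}
The second holds for small $\lambda$ because $\Theta(\nabla\ell_s)$ and $\Theta(\nabla\tilde\ell_s)$ are at most $C\lambda e^{-qas}\leq C\lambda e^{-2as}$.

\smallskip
(c) \emph{The function.} The conjugate of $\Theta$ is $\Theta^*(d)=\frac{\lambda^{1-k}}k\|d\|^k$. Define the continuous convex functions
$$
h_0=\sup_{\ell\in\mathcal L}\big(\ell+\Theta(\nabla\ell)\big),\qquad h(x)=\inf_d\big(h_0(x-d)+\Theta^*(d)\big).
$$
Young's inequality gives $h\geq\ell$ for all $\ell\in\mathcal L$. In particular $h\geq0$, and $h(0)=0$ by \eqref{eq:interp}. Taking $d=\nabla\Theta(G(t))$, we get
$$h(v(t))\leq\sup_{\ell\in\mathcal L}\big(\ell(v(t))+D(\nabla\ell,G(t))\big)\leq H(t)=\ell_t(v(t)).$$
So the minorant $\ell_t$ touches $h$ at $v(t)$, and $G(t)\in\partial h(v(t))$.

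Since $k\leq2$, the parallelogram law gives $\|d+e\|^k+\|d-e\|^k\leq2\|d\|^k+2\|e\|^k$. Hence $h(x+e)+h(x-e)\leq2h(x)+C\|e\|^k$. For $\xi\in\partial h(x)$ it follows that
$$0\leq R(e):=h(x+e)-h(x)-\langle\xi,e\rangle\leq C\|e\|^k.$$
Thus $h$ is differentiable. For $\|e'\|=\|e\|$, the convexity of $R$ gives
$$\langle\nabla h(x+e)-\nabla h(x),e'\rangle\leq R(e+e')\leq C\|e\|^k,$$
so $\nabla h$ is $(k-1)$-H\"older continuous.

The function $f=h+\frac12\|\cdot\|^2$ is $1$-strongly convex, belongs to $\cF^k$, and has minimum $f(0)=0$. Since $\nabla f(v)=G+v$, the curve $v$ satisfies $\ddot v+2\dot v+\nabla f(v)=0$. Therefore $u(t)=\int_0^te^{r-t}v(r)\,dr$ solves \eqref{eq:sc}.

\smallskip
(d) \emph{The values.} For $1\leq s\leq t$, restricting the integral to $[s-1,s]$ gives
$$\langle X(s),u(t)\rangle=\int_0^te^{br-t}\,\Gamma(r-s)\,dr\geq c_1e^{bs-t},\qquad c_1=e^{-b}\,\Gamma(1).$$
If $k=2$, take $s=t$. Then $f(u(t))\geq\frac12\|u(t)\|^2\geq c\,e^{-2at}$.

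If $k<2$, define $s$ by $(1+(q-2)a)s=t+\ln\frac2{\delta c_1}$. Since $q>2$, we have $1\leq s\leq t$ for large $t$, and
$$f(u(t))\geq\tilde\ell_s(u(t))\geq\delta c_1e^{(1-2a)s-t}-e^{-qas}=e^{-qas}.$$
In both cases,
$$f(u(t))\geq c\exp\Big(-\frac{qa}{1+(q-2)a}\,t\Big).$$
As $a\downarrow2/3$, the exponent tends to $\frac{2q}{2q-1}=\frac{2k}{k+1}$. It suffices to take $a$ close to $2/3$.
\end{proof}

\section{Conclusion, perspectives}

For $\alpha>3$, the parameter $p=4$ of (TOGES-V) can be lowered to $3$ while keeping the rate $\cO(1/t^3)$. It cannot be lowered further on any class $\cF^k$, nor on any Denjoy--Carleman class which is not quasi-analytic. For quasi-analytic functions in finite dimension, and for polynomials in any dimension, every $p>3/2$ is enough.

Some questions remain open. We have not decided whether the logarithms in Theorem \ref{thm:main} are necessary, nor whether $\epsilon$ can be removed from Theorem \ref{thm:sc} b). The example of that theorem uses infinitely many directions, and for $1<k<2$ the best exponent in a fixed finite dimension may be larger.

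\end{document}
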